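# ON THE SPEED OF THE ACTIVE SET STRATEGY FOR LAVRENTIEV REGULARIZED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set strategy is studied in function space for distributed control of the Neumann problem for $-\Delta+1$, with smooth data and an upper state bound regularized by a Lavrentiev parameter $\lambda$. A smooth active set that is too large, in the sense of explicit sign conditions, is shown to lose a layer of width $\sqrt\lambda+O(\lambda)$ in each step. As long as these conditions and the smoothness persist, the active sets converge on the time scale $k\sqrt\lambda$ to a front moving with unit normal speed. No symmetry is assumed. If the contact set is smooth and strictly complementary, and the initial set exceeds it by a small uniform margin $d$, then for small $\lambda$ a fixed small tolerance $\delta$ is first met after $(d-O(\delta^{2/3}))/\sqrt\lambda$ steps. A lower bound of order $\lambda^{-1/2}/|\ln\lambda|$ holds for all measurable initial sets that contain a wrongly activated ball on which the data satisfy a sign condition.

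**Key words.** Elliptic optimal control, pointwise state constraints, Lavrentiev regularization, active set strategy, iteration complexity, boundary layers

**AMS subject classifications.** 49M15, 49J20, 65K10, 35B25

## 1. Introduction

This paper is concerned with the number of steps that the active set strategy spends on the problem

$$
(\mathrm P)\quad\begin{cases}\text{minimize}& J(y,u):=\dfrac12\|y-y_d\|^2+\dfrac\kappa2\|u-u_d\|^2\\ \text{subject to}& Ay=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma\\ \text{and}& y\le y_b\ \text{ in }\Omega .\end{cases}
$$

The multiplier of (P) is a measure, which obstructs a formulation of the strategy in function space. The Lavrentiev regularization of Meyer, Rösch, and Tröltzsch [8] avoids this by replacing the constraint with $\lambda u+y\le y_b$.

Meyer, Prüfert, and Tröltzsch [7] used this regularization to compare the active set strategy with an interior point method. As $\lambda$ decreased, the number of active set steps in their two tests rose from 4 to 33 and from 8 to about 80. The interior point method was much less affected. We ask what lies behind this observation. *Do the active sets obey a law of motion as $\lambda\downarrow0$, and how many steps does it impose?*

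For fixed $\lambda$, the strategy is a semismooth Newton method in the sense of Hintermüller, Ito, and Kunisch [4]. Local superlinear convergence and mesh independence were shown by Hintermüller, Tröltzsch, and Yousept [5]. These results do not count the steps that precede the local phase.

The closest work is that of Papadopoulos and Hintermüller [10]. They prove that, for discretized obstacle problems, nodes leave the active set one mesh layer at a time. For state-constrained control they report growing iteration numbers experimentally, and they list regularization among the remedies for such growth. We are not aware of an earlier proof of a growth rate in $\lambda$, or of a scaling limit of the iteration.

We show that peeling persists in function space and determine its speed. Near the boundary of a smooth active set, the multiplier has the profile
$$(\zeta-1)e^{-\zeta},\qquad \zeta\approx\text{distance}/\sqrt\lambda .$$
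Under the sign conditions of Definition 4.1, one step therefore removes the layer $\zeta<1$, whatever the value of $\kappa$. Our main result, Theorem 5.1, says that this law holds over a number of steps of order $\lambda^{-1/2}$, as long as the sign conditions hold and the front stays smooth. Theorem 5.2 deduces upper and lower bounds for the iteration number, with the same leading constant as the tolerance tends to zero. It applies to nondegenerate problems started from a small parallel neighborhood of the contact set. Section 3 gives a lower bound, weaker by a logarithm, that needs no regularity of the active sets.

The difficulty is that the underlying system is of fourth order and has no comparison principle, so small corrugations of the front might grow from step to step. We combine boundary layer expansions of Vishik–Lyusternik type [12] with a linear stability estimate whose constant is $1+O(\sqrt\lambda)$. The idea of deducing convergence from linear stability and an approximate solution of high order is due to Strang [11]. It was used for diffuse interfaces by de Mottoni and Schatzman [9].

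Throughout, $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded domain with $C^\infty$-boundary $\Gamma$. We take $A=-\Delta+1$, as in the tests of [7]. The number $\kappa>0$ and the functions $y_d,u_d,y_b\in C^\infty(\bar\Omega)$ are fixed.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $S$ for the solution operator $u\mapsto y$. The solution of (P) is $(\bar y,\bar u)$. Constants $c,C>0$ do not depend on $\lambda$. A *smooth set* is a nonempty open set $E\Subset\Omega$ lying on one side of its $C^\infty$-boundary. Its outer normal is $\nu$ and its surface measure is $\delta_{\partial E}$. A *smooth family* consists of smooth sets that depend smoothly on a parameter in a compact box.

## 2. Primal-dual active set strategy

Given a measurable set $\mathcal A\subset\Omega$ with characteristic function $\chi$, one step of the strategy solves

$$
\left.\begin{aligned}&Ay=u,\qquad Ap=y-y_d+\mu\ \text{ in }\Omega,\qquad \partial_ny=\partial_np=0\ \text{ on }\Gamma,\\&p+\kappa(u-u_d)+\lambda\mu=0\ \text{ in }\Omega,\\&\lambda u+y=y_b\ \text{ on }\mathcal A,\qquad \mu=0\ \text{ on }\Omega\setminus\mathcal A,\end{aligned}\right\}\tag{2.1}
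$$

and returns $\mathcal A^+:=\{\lambda u+y+\mu>y_b\}$, cf. [7, Section 5]. We put $\mathcal A^{(k+1)}=(\mathcal A^{(k)})^+$ and denote the control belonging to $\mathcal A^{(k)}$ by $u^{(k)}$.

Let $u^\circ=(\kappa+S^2)^{-1}(\kappa u_d+Sy_d)$ be the unconstrained minimizer. The first two lines of (2.1) amount to
$$u=u^\circ-(\lambda+S)(\kappa+S^2)^{-1}\mu.\tag{2.2}$$
We introduce the scaled multiplier and the switching function
$$M:=\frac\lambda\kappa\,\mu,\qquad z:=M+\frac{\lambda u+y-y_b}{\lambda}.$$
The last line of (2.1) is equivalent to $M=\chi z$, and $\mathcal A^+=\{z>0\}$. Thus (2.1) becomes
$$z+K\chi z=g,\tag{2.3}$$
where
$$g=\frac{(\lambda+S)u^\circ-y_b}{\lambda},\qquad K=\lambda^{-2}S\big(2\kappa\lambda+(\kappa-\lambda^2)S\big)(\kappa+S^2)^{-1}.$$
From now on $\lambda^2\le\min(\kappa,1)$. Then $K$ is self-adjoint and nonnegative. Its norm from $L^2$ to $H^2$, and by duality from $(H^2)^*$ to $L^2$, is at most $C\lambda^{-2}$.

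**LEMMA 2.1.** *For every measurable $\mathcal A$ and every $g\in L^2(\Omega)$, equation (2.3) has a unique solution, and*
$$\|\chi z\|\le\|g\|,\qquad\|z-g\|_{H^2}\le C\lambda^{-2}\|g\|.$$
*If $\mathcal A=E$ belongs to a smooth family, then for each $m$ the map $g\mapsto z$ is bounded in $H^m(E)\times H^m(\Omega\setminus\bar E)$ by a constant times a power of $1/\lambda$.*

*Proof:* The function $M=\chi z$ solves $(I+\chi K\chi)M=\chi g$, and $z=g-KM$. This gives the first part. By regularity for transmission problems [6, Chapter 4], $S$ gains two derivatives in the broken Sobolev spaces. Hence $(\kappa+S^2)^{-1}$ preserves these spaces, and $K$ gains two derivatives at the cost of a factor $C\lambda^{-2}$. The second part follows by induction from $z=g-K\chi z$. ∎

We also need the local form of (2.1). Put
$$\varepsilon^2:=\frac{\lambda}{1+\lambda},\qquad P:=1-\varepsilon^2\Delta,\qquad L:=A^2+\frac1\kappa,$$
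so that $1+\lambda A=\lambda\varepsilon^{-2}P$. Extend $y_b$ to a function in $C_c^\infty(\mathbb R^n)$, and let $\psi_\lambda=(1+\lambda A)^{-1}y_b$ on $\mathbb R^n$. The Fourier transform shows that $\psi_\lambda$ is smooth in $(x,\lambda)$ up to $\lambda=0$. The same holds for $f_\lambda:=y_d/\kappa+Au_d-L\psi_\lambda$. Its value at $\lambda=0$ is
$$f:=\frac{y_d-y_b}{\kappa}+A(u_d-Ay_b).$$
With $w:=\psi_\lambda-y$, elimination of $p$ gives, in the sense of distributions,
$$z=M-\varepsilon^{-2}Pw,\qquad Lw+f_\lambda=\varepsilon^{-2}PM\quad\text{in }\Omega.\tag{2.4}$$
In an open subset of $\mathcal A$ we have $Aw=-w/\lambda$. There $W:=\varepsilon^{-2}w$ and $M$ satisfy
$$PW=0,\qquad PM=\theta W+\varepsilon^2f_\lambda,\tag{2.5}$$
where $\theta=\varepsilon^4(\lambda^{-2}+\kappa^{-1})=1+O(\varepsilon^2)$.

## 3. Arbitrary active sets

Let $\ell:=20\sqrt\lambda\,|\ln\lambda|$.

**LEMMA 3.1.** *For each $c_0>0$ the following holds for all sufficiently small $\lambda$. If $\mathcal A$ is measurable, $B(x_0,\ell)\subset\mathcal A$, and $f\ge c_0$ on this ball, then $x_0\in\mathcal A^+$.*

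*Proof:* Let $x_0=0$. Lemma 2.1, (2.2), and $H^2\subset C(\bar\Omega)$ give $|W|+|M|\le C\lambda^{-3}$ on the ball. The function $\phi=\sum_i\cosh(x_i/(2\varepsilon))$ satisfies $P\phi=\frac34\phi$, and on the sphere we have
$$\phi\ge\tfrac12e^{\ell/(4\varepsilon)}\ge\tfrac12\lambda^{-5}.$$
We apply the maximum principle to the two equations (2.5) in turn. It yields first $|W|\le C\lambda^2\phi$, and then $M\ge\varepsilon^2c_0/2-C'\lambda^2\phi$. Since $\phi(0)=n$, we get $z(0)=M(0)>0$. ∎

**THEOREM 3.2.** *Let $B\Subset\Omega$ be a ball of radius $r_0$ with $\bar y<y_b$ and $f>0$ on $\bar B$. There is $c>0$ such that, for all small $\lambda$ and all measurable $\mathcal A^{(0)}\supset B$,*
$$\|u^{(k)}-\bar u\|\ge c\qquad\text{for }\ 0\le k\le\frac{r_0}{40\sqrt\lambda\,|\ln\lambda|}.$$

*Proof:* By Lemma 3.1, $\mathcal A^{(k)}$ contains the concentric ball of radius $r_0-k\ell\ge r_0/2$. On the ball of radius $r_0/2$ we therefore have
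$$(\lambda+S)(u^{(k)}-\bar u)=y_b-\bar y-\lambda\bar u .$$
For small $\lambda$, the $L^2$-norm of the right-hand side on this ball is bounded away from zero. ∎

**REMARK 3.3.** The start $\mathcal A^{(0)}=\emptyset$ gives $\mathcal A^{(1)}=\{(\lambda+S)u^\circ>y_b\}$. Hence the theorem applies from the first step on, whenever some point of $\Omega$ satisfies $\bar y<y_b<Su^\circ$ and $f>0$.

## 4. Smooth active sets

For a smooth set $E$, let $(y_E,u_E)$ minimize $J$ subject to the state equation and to $y=y_b$ on $E$. Then $w_E:=y_b-y_E$ solves the clamped problem

$$
\left.\begin{aligned}&Lw=-f\ \text{ in }\Omega\setminus\bar E,\qquad w=\partial_\nu w=0\ \text{ on }\partial E,\\&\partial_nw=\partial_ny_b,\quad\partial_nAw=\partial_n(Ay_b-u_d)\ \text{ on }\Gamma.\end{aligned}\right\}\tag{4.1}
$$

This regular elliptic problem is uniquely solvable for arbitrary smooth right-hand sides and boundary data. Its solutions are smooth up to the boundary and depend smoothly on the parameter of a smooth family. We denote the exterior trace of $\Delta w_E$ on $\partial E$ by $\beta=\beta_E$.

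**DEFINITION 4.1.** A smooth set $E$ is called *receding* if
$$f>0\ \text{ on }\bar E,\qquad w_E>0\ \text{ on }\bar\Omega\setminus\bar E,\qquad\beta_E>0\ \text{ on }\partial E.$$

The last two conditions say that $y_b-y_E\ge c\operatorname{dist}(\cdot,E)^2$. None of the three involves $\lambda$, and together they are stable under small smooth perturbations of $E$.

### 4.1. The boundary layer

Near $\partial E$ we use the foot point on $\partial E$ and the distance $r$ to $\partial E$ as coordinates. Inside $E$ we put $\zeta=r/\varepsilon$. Let $\omega(r)$ be a fixed cutoff function, supported in this collar and equal to one near $r=0$.

**LEMMA 4.2.** *Let $\mathcal A=E$ run through a smooth family. The solution of (2.1) has expansions*
$$w\sim\sum_{j\ge0}\varepsilon^jw_j\quad\text{in }\bar\Omega\setminus E,$$
$$W\sim\omega e^{-\zeta}\sum_{j\ge0}\varepsilon^jW_j,\qquad M\sim\omega e^{-\zeta}\sum_{j\ge0}\varepsilon^jM_j+\varepsilon^2\sum_{j\ge0}\varepsilon^jm_j\quad\text{in }\bar E.$$
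*Here $W_j$ and $M_j$ are polynomials in $\zeta$. Their coefficients, and the functions $w_j$ and $m_j$, are smooth in the space variables and in the parameter. The remainders are uniformly of any prescribed order in $\varepsilon$, in any $C^m$-norm, once enough terms are taken. Moreover,*
$$w_0=w_E,\qquad m_0=f,\qquad W_0=2\beta,\qquad M_0=\beta\,(\zeta-1),\tag{4.2}$$
*and $w_1=0$, $\partial_\nu w_1=w_2=2\beta$ on $\partial E$.*

*Proof:* Outside $E$ we have $Lw=-f_\lambda$, together with the conditions of (4.1) on $\Gamma$, where $y_b$ is replaced by $\psi_\lambda$. Inside we have (2.5) and $\Delta w=W$. The regularity $y,p\in H^2$ means that $w$ and $\Delta w+M$ belong to $H^2$. Hence the exterior traces of $w$ satisfy
$$w=\varepsilon^2W,\qquad\partial_\nu w=-\varepsilon\,\partial_\zeta W,\qquad\Delta w=W+M,\qquad\varepsilon\,\partial_\nu\Delta w=-\partial_\zeta(W+M).\tag{4.3}$$

Define the $m_j$ by the formal identity $\sum\varepsilon^jm_j=\sum\varepsilon^{2i}\Delta^if_\lambda$. In the collar,
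$$P=1-\partial_\zeta^2-\varepsilon H\partial_\zeta-\varepsilon^2\Delta_r,\tag{4.4}$$
where $H$ is smooth and $\Delta_r$ is the Laplacian of the parallel surface at depth $r=\varepsilon\zeta$. We expand all coefficients and data in powers of $\varepsilon$.

Suppose that the terms of order below $j$ are known. The first two conditions in (4.3) prescribe $w_j$ and $\partial_\nu w_j$ on $\partial E$. So $w_j$ is determined by a problem of the form (4.1). Next, $1-\partial_\zeta^2$ maps the space of polynomial multiples of $e^{-\zeta}$ onto itself, with kernel spanned by $e^{-\zeta}$. Thus (2.5) gives
$$W_j=a_j+\text{known terms},\qquad M_j=b_j+\tfrac12a_j\zeta+\text{known terms},$$
with free functions $a_j,b_j$ on $\partial E$. The last two conditions in (4.3) prescribe $a_j+b_j$ and $\frac12a_j+b_j$, which determines both. For $j=0$ these values are $\beta$ and $0$. This proves (4.2), and the traces of $w_1$ and $w_2$ follow from (4.3).

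Sufficiently long partial sums satisfy all equations up to errors of any prescribed order in $C^m$. We add an equally small smooth function to the outer sum, so that (4.3) and the conditions on $\Gamma$ hold exactly. The corrected sums then solve (2.1) with $y_d$ and $y_b$ changed by piecewise smooth functions of arbitrarily high order in $\varepsilon$. By linearity, Lemma 2.1, and (2.2), only a fixed power of $\varepsilon$ is lost in each norm on passing to the exact solution. ∎

**LEMMA 4.3.** *Let $\mathcal A=E$ run through a smooth family of receding sets, and let $\lambda$ be small. Then $z\le-c$ outside $E$ and for $0\le\zeta\le\frac12$, whereas $z\ge c\varepsilon^2$ in the part of $E$ where $\zeta\ge\frac32$. For $0\le\zeta\le2$,*
$$z=\beta\,(\zeta-1)e^{-\zeta}+O(\varepsilon),\tag{4.5}$$
*together with all derivatives with respect to $\zeta$ and the foot point.*

*Proof:* Outside $E$ we have $z=-\varepsilon^{-2}Pw$. Near $\partial E$, Lemma 4.2 gives
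$$Pw=\beta\big(\tfrac12r^2+2\varepsilon r+\varepsilon^2\big)+O\big((r+\varepsilon)^3\big).$$
Away from $\partial E$ it gives $Pw=w_E+O(\varepsilon)\ge c$. Hence $z\le-c$ outside $E$.

Inside we have $z=M$, which yields (4.5). Moreover, for some integer $l$,
$$z=\omega e^{-\zeta}\big[\beta(\zeta-1)+O(\varepsilon(1+\zeta)^l)\big]+\varepsilon^2f+O(\varepsilon^3).$$
The bracket is positive for $\frac32\le\zeta\le4|\ln\varepsilon|$. For larger $\zeta$, the first term is $O(\varepsilon^3)$. ∎

In the strip $\mathcal S:=\{\frac12\le\zeta\le\frac32\}$, (4.5) implies $\partial_\zeta z\ge c$. Therefore $E^+$ is a smooth set whose boundary lies at $\zeta=1+O(\varepsilon)$. This one-step result cannot simply be iterated $1/\varepsilon$ times, because its constants depend on higher derivatives of $\partial E$.

### 4.2. An approximate sequence of iterates

Let $D$ be a smooth set and $\Sigma=\partial D$. Let $\rho$ be the signed distance to $\Sigma$, positive in $D$, and put $D_t=\{\rho>t\}$. We fix $T>0$ and make the following assumption.

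**(A)** For some $t_0>0$, the map $(\sigma,t)\mapsto\sigma-t\nu(\sigma)$ is a diffeomorphism from $\Sigma\times(-t_0,T+t_0)$ onto $\{-t_0<\rho<T+t_0\}\Subset\Omega$, under which $\rho=t$. The sets $D_t$, $0\le t\le T$, are receding.

If $D$ is receding, then (A) holds for some $T>0$.

For a function $\varphi$ on $\Sigma$, let $E[\varphi]$ be the set on the inner side of the graph $\rho=\varphi(\sigma)$. Thus $E[t]=D_t$. We identify all such graphs with $\Sigma$ by means of $\sigma$.

For a smooth family of receding sets $E[\varphi]$, Lemma 4.3 shows that $E[\varphi]^+=E[F\varphi]$ with a smooth function $F\varphi$. By Lemma 4.2, the function $(\sigma,q)\mapsto z(\sigma,\varphi(\sigma)+\varepsilon q)$ has an expansion in $\varepsilon$ with smooth coefficients. The implicit function theorem therefore gives
$$F\varphi\sim\varphi+\varepsilon\sqrt{1+|\nabla\varphi|^2}+\sum_{j\ge2}\varepsilon^jF_j\tag{4.6}$$
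in every $C^m(\Sigma)$. The $F_j$ are smooth in $\sigma$ and in the parameter of the family. The gradient is measured in the metric of the level surface $\rho=\varphi(\sigma)$.

**LEMMA 4.4.** *Under (A), there are $\varphi_j\in C^\infty([0,T]\times\Sigma)$ with $\varphi_j(0)=0$ such that, for every $N\ge0$, the function $\varphi^N(t):=t+\sum_{j=1}^N\varepsilon^j\varphi_j(t)$ satisfies*
$$F\varphi^N(t)-\varphi^N(t+\varepsilon)=O(\varepsilon^{N+2})$$
*in every $C^m(\Sigma)$, uniformly for $0\le t\le T-\varepsilon$.*

*Proof:* We extend each $\varphi_j$ smoothly beyond $T$ and argue on $[0,T]$. For $N=0$ the claim is (4.6).

Suppose that it holds for $N$. Regard $t$ and the number $\varepsilon$ occurring in $\varphi^N$ as parameters of a smooth family. By (4.6) and Taylor's formula, the defect equals $\varepsilon^{N+2}h(t,\sigma)+O(\varepsilon^{N+3})$ with a smooth function $h$. Put $\varphi_{N+1}(t)=\int_0^th\,dt'$.

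Now apply (4.6) to the family $\varphi^N+\tau\varphi_{N+1}$, and pass from $\tau=0$ to $\tau=\varepsilon^{N+1}$. The gradients are $O(\varepsilon)$, so the square root changes by $O(\varepsilon\tau)$. Hence $F\varphi^N(t)$ changes by
$$\tau\varphi_{N+1}(t)+O(\varepsilon^{N+3}).$$
On the other hand, $\varphi^N(t+\varepsilon)$ changes by $\tau\varphi_{N+1}(t)+\varepsilon^{N+2}h+O(\varepsilon^{N+3})$. The leading term of the defect cancels. ∎

### 4.3. Stability

To first order, a displacement of $\partial E$ acts in (2.3) as a single layer. To estimate its effect, we introduce the commuting self-adjoint operators
$$Q=\varepsilon(-\Delta_{\partial E})^{1/2},\qquad R=(1+Q^2)^{1/2},\qquad G=R-Q=(R+Q)^{-1}$$
and the norms $|a|_s=\|R^sa\|_{L^2(\partial E)}$. For $s\ge0$, $|a|_s$ is uniformly equivalent to $\|a\|_{L^2}+\varepsilon^s\|a\|_{H^s}$.

**LEMMA 4.5.** *Let $\mathcal A=E$ run through a smooth family, let $\eta\in C^\infty(\partial E)$, and let $\dot z$ solve*
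$$\dot z+K\chi\dot z=\varepsilon K(\eta\,\delta_{\partial E}).$$
*Then, for small $\lambda$ and all integers $s,l\ge0$,*
$$\big|\dot z|_{\zeta=1}\big|_4\le(e^{-1}+C\varepsilon)\,|\eta|_4,\qquad\sup_{1/2\le\zeta\le2}|\partial_\zeta^l\dot z|_s\le C_{s,l}\,|\eta|_4 .$$

*Proof:* (i) *Transmission conditions.* In this proof put
$$M=\chi\dot z-\varepsilon\eta\,\delta_{\partial E},\qquad w=\kappa\lambda^{-1}(\lambda+S)(\kappa+S^2)^{-1}SM .$$
Then $\dot z=-KM$. The identities (2.4) hold with $\dot z$ in place of $z$ and without $f_\lambda$, and $\partial_nw=\partial_nAw=0$ on $\Gamma$. The potential $S(\eta\delta_{\partial E})$ is continuous, and smooth up to $\partial E$ from either side. By Lemma 2.1, the same is true of $\dot z$ and $w$.

By (2.4), the function $V:=\Delta w+M=\dot z+\varepsilon^{-2}w$ is continuous and satisfies
$$\Delta V=\varepsilon^{-2}M+2\Delta w-(1+\kappa^{-1})w.$$
Comparing singular parts, we find the jumps, exterior minus interior,
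$$[w]=[V]=0,\qquad[\partial_\nu w]=\varepsilon\eta,\qquad\varepsilon[\partial_\nu V]=-(1-2\varepsilon^2)\eta.\tag{4.7}$$
In $E$ we have $M=\dot z$, $V=W+M$, $PW=0$, and $PM=\theta W$. Let $a$ and $b$ be the interior traces of $W$ and $M$.

(ii) *The interior problem.* On the cylinder $\partial E\times(0,\infty)$, the functions
$$W^0=e^{-\zeta R}a,\qquad M^0=e^{-\zeta R}\big(b+\zeta(2R)^{-1}a\big)$$
satisfy $(R^2-\partial_\zeta^2)W^0=0$ and $(R^2-\partial_\zeta^2)M^0=W^0$. By (4.4), $P-(R^2-\partial_\zeta^2)$ is a second-order operator in the scaled derivatives $\varepsilon\partial_x$, with coefficients $O(\varepsilon(1+\zeta))$. The commutator of $P$ with $\omega$ has coefficients $O(\varepsilon)$.

We use the norms $\|v\|_{(j)}^2=\varepsilon^{-1}\sum_{|\alpha|\le j}\|(\varepsilon\partial)^\alpha v\|_{L^2(E)}^2$. Since $R\ge1$, the spectral theorem gives, for integers $j\ge2$,
$$\|P(\omega W^0)\|_{(j-2)}\le C\varepsilon|a|_{j-1/2},$$
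$$\|P(\omega M^0)-\theta\omega W^0\|_{(j-2)}\le C\varepsilon\big(|a|_{j-1/2}+|b|_{j-1/2}\big).$$
If $v$ vanishes on $\partial E$, then
$$|\varepsilon\partial_\nu v|_{j-3/2}\le C\|v\|_{(j)}\le C\|Pv\|_{(j-2)}.$$
These are the trace and Dirichlet estimates for $1-\Delta$ on the dilated sets $E/\varepsilon$, whose boundaries are uniformly smooth. We apply them first to $W-\omega W^0$ and then to $M-\omega M^0$. After interpolation we obtain, for $s\ge\frac32$,

$$
\begin{aligned}|\varepsilon\partial_\nu W-Ra|_{s-1}&\le C\varepsilon|a|_s,\\|\varepsilon\partial_\nu M-Rb+(2R)^{-1}a|_{s-1}&\le C\varepsilon(|a|_s+|b|_s).\end{aligned}\tag{4.8}
$$

For $\zeta\ge\frac14$ the operator $e^{-\zeta R}$ is smoothing. Interior regularity for the same two differences therefore yields, for all $s$ and $l$,
$$\sup_{1/2\le\zeta\le2}|\partial_\zeta^l(M-M^0)|_s\le C_{s,l}\,\varepsilon\,(|a|_2+|b|_2).\tag{4.9}$$

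(iii) *The exterior problem.* We use the following classical fact [2], [3, Chapters 10–11]. For a uniquely solvable regular elliptic problem, the map from the boundary data of a solution of the homogeneous equation to its other traces is a matrix of classical pseudodifferential operators. The principal symbols are those of the frozen half-space problem. The bounds are uniform in a smooth family.

Here $Lw=0$ outside $E$. Let $\alpha_0,\alpha_1$ be the exterior traces of $w,\partial_\nu w$. At tangential frequency of modulus $q$, the half-space solution is $(\alpha_0+r(\alpha_1+q\alpha_0))e^{-qr}$. With $\Lambda=(-\Delta_{\partial E})^{1/2}$, it follows that for all real $s$

$$
\begin{aligned}\|\Delta w+2\Lambda(\alpha_1+\Lambda\alpha_0)\|_{H^s}&+\|\partial_\nu\Delta w-2\Lambda^2(\alpha_1+\Lambda\alpha_0)\|_{H^{s-1}}\\&\le C\big(\|\alpha_0\|_{H^{s+1}}+\|\alpha_1\|_{H^s}\big)\end{aligned}\tag{4.10}
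$$

on $\partial E$.

(iv) *Solution of the boundary system.* Put $\mathcal N=|a|_5+|b|_3+|\eta|_4$. We write $\mathcal O_s$ for terms whose $|\cdot|_s$-norm is at most $C\varepsilon\mathcal N$. By (4.7) and (4.8),
$$\alpha_0=\varepsilon^2a,\qquad\alpha_1=\varepsilon(Ra+\eta+\mathcal O_4).$$
Let $X=(R+Q)a+\eta$. Then (4.10) with $s=0,1,3$ gives the exterior traces
$$V=-2QX+\mathcal O_3,\qquad \varepsilon\partial_\nu V=2Q^2X+\mathcal O_2 .$$
By (4.8), the two conditions on $V$ in (4.7) become
$$a+b=-2QX+\mathcal O_3,\qquad 2Q^2X=R(a+b)-(2R)^{-1}a-\eta+\mathcal O_2 .$$
We eliminate $a+b$ and use the identities
$$1+2Q(R+Q)=(R+Q)^2,\qquad1+4QR(R+Q)^2=(R+Q)^4.$$
The result is $(2R)^{-1}(R+Q)^4a+(R+Q)^2\eta=\mathcal O_2$. Consequently,
$$a=-2RG^2\eta+\mathcal O_5,\qquad X=-G^2\eta+\mathcal O_4,\qquad b=2G\eta+\mathcal O_3 .$$
For small $\varepsilon$ this implies $\mathcal N\le C|\eta|_4$. Together with (4.9), we arrive at
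$$\dot z=e^{-\zeta R}(2G-\zeta G^2)\,\eta+O(\varepsilon|\eta|_4)\qquad\text{for }\tfrac12\le\zeta\le2,$$
in all the norms of (4.9). This proves the second assertion. Since $0<G\le1\le R$, we have $0\le e^{-R}(2G-G^2)\le e^{-1}$, which proves the first. ∎

The constant $e^{-1}$ equals the slope of the profile $(\zeta-1)e^{-\zeta}$ at its zero. This equality makes the front stable. We measure displacements $\xi\in C^\infty(\Sigma)$ by
$$\|\xi\|_t:=\big\|(1-\varepsilon^2\Delta_{\partial D_t})^2(\beta_{D_t}\xi)\big\|_{L^2(\partial D_t)} .$$
This norm is uniformly equivalent to $\sum_{j\le4}\varepsilon^j\|\xi\|_{H^j(\Sigma)}$. Hence a smooth change of size $O(\varepsilon)$ in the metric or in the weight alters it only by a factor $1+O(\varepsilon)$.

**LEMMA 4.6.** *Assume (A). There is an exponent $N_0$, independent of $N$, with the following property. Let $\varphi=\varphi^N(t)$, $0\le t\le T-\varepsilon$, and let $\xi\in C^\infty(\Sigma)$ satisfy $\|\xi\|_t\le\varepsilon^{N_0}$. Then, for small $\lambda$,*
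$$E[\varphi+\xi]^+=E[F\varphi+\xi^+]\qquad\text{with}\quad\xi^+\in C^\infty(\Sigma),\quad\|\xi^+\|_{t+\varepsilon}\le(1+C\varepsilon)\|\xi\|_t .$$
*Moreover, for $0\le t\le T$, the controls belonging to $E[\varphi]$ and $E[\varphi+\xi]$ differ by at most $\varepsilon$ in $L^2(\Omega)$. The constant $C$ and the required smallness of $\lambda$ may depend on $N$.*

*Proof:* Let $\chi,z$ belong to $E=E[\varphi]$, and let $\tilde\chi,\tilde z$ belong to $E[\varphi+\xi]$. Put $v=\tilde z-z$ and $\gamma=\|\xi\|_\infty$. We write $C_\varepsilon$ for bounds of the form $C\varepsilon^{-p}$ with an absolute exponent $p$. In particular, $\gamma\le C_\varepsilon\|\xi\|_t$.

From $v+K\tilde\chi v=K(\chi-\tilde\chi)z$ and Lemma 2.1, we get
$$\|v\|_{H^2}\le C_\varepsilon\gamma^{1/2},\qquad\|z\|_{H^2}\le C_\varepsilon.\tag{4.11}$$
By (2.2), this proves the assertion on the controls if $N_0$ is large.

We also have $v+K\chi v=K(\chi-\tilde\chi)\tilde z$. Test $(\chi-\tilde\chi)\tilde z$ with a function in $H^2\subset C^{0,1/2}$, and integrate first over $\rho$ from $\varphi$ to $\varphi+\xi$. In view of (4.11),
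$$\big\|(\chi-\tilde\chi)\tilde z-\varepsilon\eta\,\delta_{\partial E}\big\|_{(H^2)^*}\le C_\varepsilon\gamma^{3/2},\qquad\varepsilon\eta:=\frac{z|_{\partial E}\;\xi}{\sqrt{1+|\nabla\varphi|^2}}.$$
With $\dot z$ from Lemma 4.5, it follows that $\|v\|\le C_\varepsilon\gamma$ and $\|v-\dot z\|\le C_\varepsilon\gamma^{3/2}$. By (2.5), both $v$ and $\dot z$ are annihilated by $P^2$ for $\zeta>\frac14$. Hence the same two estimates hold in $C^6(\mathcal S)$.

Let $N_0$ be large. By (4.11) and Lemma 4.3, $\tilde z$ has the sign of $z$ outside $\mathcal S$. In $\mathcal S$ we have $\partial_\rho\tilde z\ge c/\varepsilon$. Thus $\{\tilde z>0\}=E[F\varphi+\xi^+]$ with a smooth function $\xi^+$. The implicit function theorem gives $\|\xi^+\|_{C^4}\le C_\varepsilon\gamma$, and Taylor's formula then yields
$$\big\|(\partial_\rho z)|_{\partial E^+}\,\xi^++\dot z|_{\partial E^+}\big\|_{C^4(\Sigma)}\le C_\varepsilon\gamma^{3/2}.\tag{4.12}$$
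By (4.5) and $\varphi=t+O(\varepsilon)$,
$$\varepsilon\eta=-(1+O(\varepsilon))\,\beta_{D_t}\xi,\qquad(\partial_\rho z)|_{\partial E^+}=(1+O(\varepsilon))\,\frac{\beta_{D_t}}{e\,\varepsilon},\tag{4.13}$$
where the errors are measured in any $C^m(\Sigma)$.

Since $\nabla\varphi=O(\varepsilon)$, the point $(\sigma,F\varphi(\sigma))$ differs by $O(\varepsilon^2)$, smoothly in $\sigma$, from the point at depth $\varepsilon$ on the normal through $(\sigma,\varphi(\sigma))$. In scaled coordinates this is a displacement of size $O(\varepsilon)$. The two estimates of Lemma 4.5 therefore give
$$\big|\dot z|_{\partial E^+}\big|_4\le(e^{-1}+C\varepsilon)|\eta|_4 .$$
We insert this and (4.13) into (4.12). The metrics of $\partial E$, $\partial D_t$, and $\partial D_{t+\varepsilon}$ differ by $O(\varepsilon)$, and so do the weights. Hence
$$\|\xi^+\|_{t+\varepsilon}\le(1+C\varepsilon)\|\xi\|_t+C_\varepsilon\|\xi\|_t^{3/2}.$$
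For large $N_0$, the last term is at most $\varepsilon\|\xi\|_t$. ∎

## 5. Passage to the limit

We can now prove the law of motion.

**THEOREM 5.1.** *Assume (A), and let $\mathcal A^{(0)}=D$. For all sufficiently small $\lambda$ and all $k$ with $t_k:=k\sqrt\lambda\le T$, we have $\mathcal A^{(k)}=E[\phi_k]$ with $\phi_k\in C^\infty(\Sigma)$, and*
$$\|\phi_k-\phi_{k-1}-\sqrt\lambda\|_\infty\le C\lambda\quad(k\ge1),\qquad\|\phi_k-t_k\|_\infty\le C\sqrt\lambda,$$
$$\|u^{(k)}-u_{D_{t_k}}\|\le C\lambda^{1/4}.$$

*Proof:* Fix an integer $N\ge\max(N_0,1)$. We show by induction that $\mathcal A^{(k)}=E[\varphi^N(k\varepsilon)+\xi_k]$ with smooth $\xi_k$ and $\|\xi_k\|_{k\varepsilon}\le\varepsilon^{N_0}$, as long as $k\varepsilon\le T$.

We have $\xi_0=0$. While the bound holds, Lemmas 4.4 and 4.6 give
$$\|\xi_{k+1}\|_{(k+1)\varepsilon}\le(1+C\varepsilon)\|\xi_k\|_{k\varepsilon}+C\varepsilon^{N+2}.$$
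The discrete Gronwall inequality bounds the left-hand side by $e^{CT}\varepsilon^{N+1}$. For small $\varepsilon$ this is below $\varepsilon^{N_0}$, which closes the induction. The estimates for $\phi_k$ follow from the form of $\varphi^N$ and from $\varepsilon=\sqrt\lambda+O(\lambda^{3/2})$.

By Lemma 4.6, it remains to consider the control $u=A\psi_\lambda-Aw$ belonging to $E=E[\varphi^N(k\varepsilon)]$. Lemma 4.2 shows that $u-u_E$ is $O(\varepsilon)$ outside $E$ and $O(e^{-\zeta/2}+\varepsilon)$ inside. Hence $\|u-u_E\|\le C\varepsilon^{1/2}$. Finally, $u_E$ and $u_{D_{t_k}}$ are bounded, and by smooth dependence they differ by $O(\varepsilon)$ outside a set of measure $O(\varepsilon)$. ∎

To count the iterations, we impose the following nondegeneracy condition on (P).

**(R)** The contact set $\{x\in\bar\Omega:\bar y=y_b\}$ is the closure of a smooth set $D_*$. Moreover, $f>0$ on $\bar D_*$, and
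$$c\,r^3\le y_b-\bar y\le C\,r^3,\qquad r=\operatorname{dist}(\cdot,D_*).$$

Under (R), small variations of the state supported away from $\bar D_*$ are feasible. So $\bar w=y_b-\bar y$ solves (4.1) for $E=D_*$ and is smooth up to $\partial D_*$ from outside. There $\partial_\nu^2\bar w=0<\partial_\nu^3\bar w$. The multiplier of (P) is
$$\bar\mu=\kappa(L\bar w+f)=\kappa f\chi_{D_*}+\kappa\,\partial_\nu^3\bar w\;\delta_{\partial D_*},\tag{5.1}$$
in agreement with Bergounioux and Kunisch [1]. Thus (R) expresses strict complementarity for both parts of the multiplier.

Let $D^d=\{\operatorname{dist}(\cdot,D_*)<d\}$, and let $k(\lambda,\delta)$ be the first index with $\|u^{(k)}-\bar u\|\le\delta$.

**THEOREM 5.2.** *Assume (R). There are $d_0,c_1,c_2>0$ with the following property. If $0<d\le d_0$, $\delta>0$, $c_2\delta^{2/3}<d$, and $\mathcal A^{(0)}=D^d$, then*
$$\frac{d-c_2\delta^{2/3}}{\sqrt\lambda}\ \le\ k(\lambda,\delta)\ \le\ \frac{d-c_1\delta^{2/3}}{\sqrt\lambda}\qquad\text{for }0<\lambda\le\lambda_0(d,\delta).$$

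*Proof:* Let $\tau>0$ be small. Outside $D^\tau$, the difference $\bar w-w_{D^\tau}$ solves the homogeneous equation with homogeneous conditions on $\Gamma$. On $\partial D^\tau$, its value and its normal derivative are those of $\bar w$, which are $O(\tau^2)$ in every $C^m$. Hence
$$\|\bar w-w_{D^\tau}\|_{C^2(\bar\Omega\setminus D^\tau)}\le C\tau^2.\tag{5.2}$$
Choose $r_1>0$ such that $\partial_r^2\bar w\ge cr$ for $0\le r\le r_1$. Then
$$\partial_r^2w_{D^\tau}\ge cr-C\tau^2>0\qquad\text{for }\tau\le r\le r_1 .$$
Since $w_{D^\tau}$ is clamped at $r=\tau$, it follows that $\beta_{D^\tau}>0$ and that $w_{D^\tau}>0$ for $\tau<r\le r_1$. For $r\ge r_1$, positivity follows from (5.2). So $D^\tau$ is receding for $0<\tau\le d_0$, if $d_0$ is small. Consequently, $D=D^d$ satisfies (A) for every $T<d$, with $D_t=D^{d-t}$.

The difference $u_{D^\tau}-\bar u$ vanishes in $D_*$. In $D^\tau\setminus D_*$ it equals $A\bar w$, whose modulus is comparable to $r$. Elsewhere it is $O(\tau^2)$ by (5.2). Therefore
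$$c'\tau^{3/2}\le\|u_{D^\tau}-\bar u\|\le C'\tau^{3/2}\qquad\text{for }0<\tau\le d_0 .$$
Put $\tau_1=(\delta/(2C'))^{2/3}$ and $\tau_2=(2\delta/c')^{2/3}$. Define $c_1,c_2$ by $c_1\delta^{2/3}=\tau_1/2$ and $c_2\delta^{2/3}=\tau_2$. We apply Theorem 5.1 with $T=d-\tau_1/2$, and take $\lambda$ so small that its error bound for the controls is below $\delta/2$.

Every step with $k\sqrt\lambda\le d-\tau_2$ then has an error greater than $\delta$. For small $\lambda$ there is also a step with $d-\tau_1\le k\sqrt\lambda\le T$, and its error is at most $\delta$. ∎

**REMARK 5.3.** In Theorem 5.1, $\lambda u^{(k)}+y^{(k)}-y_{D_{t_k}}$ tends to zero uniformly, by Lemma 4.2 and (4.11). A continuous lower bound $y_a$ with $y_a<y_{D_t}$ on $\bar\Omega$ for $0\le t\le T$ is therefore never activated. In this case the theorem also describes the strategy for the box constraints of [7], started with an empty lower active set.

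## 6. Examples

### 6.1. Example with a prescribed contact set

Every smooth set $D_*$ occurs in (R), for every $\kappa>0$. Take $y_b=u_d=0$. Choose $\bar w$ to vanish on $D_*$, to be smooth and positive on $\bar\Omega\setminus\bar D_*$, to be constant near $\Gamma$, and to equal $r^3-C_0r^4$ just outside $D_*$.

On $\partial D_*$, the exterior trace of $-L\bar w$ is $24C_0$ plus a function independent of $C_0$. It is positive for large $C_0$. So $-L\bar w$ extends from the exterior to a function $f\in C^\infty(\bar\Omega)$ that is positive on $\bar D_*$. With $y_d=\kappa f$, the state $\bar y=-\bar w$ satisfies the optimality conditions of (P) with the nonnegative multiplier (5.1). By convexity it is optimal, and (R) holds.

### 6.2. Example with an empty initial set

There is $\kappa_0=\kappa_0(\Omega)$ such that Remark 3.3 applies to every problem with (R) and $\kappa\ge\kappa_0$. Indeed,
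$$\kappa\,(Su^\circ-\bar y)=S^2\bar\mu-S^2(\kappa+S^2)^{-1}S^2\bar\mu\ \ge\ (c-C/\kappa)\,\bar\mu(\bar\Omega).$$
Here we used that the Green function of $A$ is bounded below by a positive constant, and that $S$ maps measures into $L^2(\Omega)$ and $L^2(\Omega)$ into $C(\bar\Omega)$.

For large $\kappa$ we thus have $Su^\circ>y_b$ on $\partial D_*$. Points just outside $D_*$ then satisfy $\bar y<y_b<Su^\circ$ and $f>0$. Started from $\mathcal A^{(0)}=\emptyset$, the strategy needs at least $c\,\lambda^{-1/2}/|\ln\lambda|$ steps to reach a sufficiently small fixed tolerance.

**REMARK 6.1.** All results concern the iteration in function space, with the tolerance fixed before $\lambda\downarrow0$. Nothing is asserted about the iterates after (A) ceases to hold, or about the final superlinear phase. The two test problems of [7] have nonsmooth data and were solved on fixed meshes, so the theorems do not predict the individual iteration numbers reported there.
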